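# A short proof of the convergence rate of the accelerated tensor method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Nesterov's $O(1/k^{p+1})$ bound for the accelerated tensor method of order $p\ge2$. It applies to convex functions on a Euclidean space that attain their minimum and have a Lipschitz continuous $p$th derivative. The method, its parameters and the constant in the bound are the original ones. The usual analysis balances the progress of the tensor step against the uniform convexity of an estimating function. We show that the sign of a single inner product is enough, and we obtain this sign by comparing two lengths. Apart from convexity and Taylor's formula, the proof rests on two elementary identities.

**Keywords** Tensor methods · Acceleration · Convex optimization · Global rate of convergence

**Mathematics Subject Classification** 90C25 · 65K05

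## 1 Introduction

**Motivation.** In [11], Nesterov observed that a sufficiently regularized Taylor polynomial of a convex function is convex, and he built an accelerated method on this model. The main convergence result of that paper, [11, Theorem 3], is an explicit $O(1/k^{p+1})$ bound for convex functions that have a minimizer and a Lipschitz continuous $p$th derivative, $p\ge2$. Its predecessors are the accelerated cubic Newton method [10] and the high-order schemes of Baes [3] and of Wibisono, Wilson and Jordan [14].

This type of acceleration has also been analyzed by Lyapunov functions [15, 16] and by inexact high-order proximal steps [1, 12]. These are the most compact treatments for general $p$ that we know. They share three estimates with [11].

- The step from $y$ to $T$ satisfies $\langle\nabla f(T),y-T\rangle\ge c\|\nabla f(T)\|^{(p+1)/p}$. This is proved by minimizing an auxiliary function of the step length (see [11, Corollary 1] or [1, Lemma 2.2]).
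- The estimating function, or a Bregman distance, grows at least like the $(p+1)$st power of the distance. This is usually quoted from [10, Lemma 4] or an equivalent statement.
- A second minimization, equivalent to Young's inequality, turns this growth into a loss of order $\|\nabla f(T)\|^{(p+1)/p}$.

The parameters are then chosen so that the gain covers the loss. For $p=2$, Doikov [5] has recently obtained the same order of convergence by a different short argument. It concerns another method, whose parameters use a bound on the distance to a solution.

Our observation is that neither the gain nor the loss has to be computed. The half-space $\{z:\langle\nabla f(T),z-T\rangle\ge0\}$ contains a ball around $y$ whose radius is almost the length of the step (Sect. 2). The update of the estimating function displaces the point $y$ by no more than this radius. So the displaced point stays in the half-space, and this fact alone closes the induction (Sect. 3).

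Both auxiliary minimizations thus disappear, together with the fractional powers of the gradient. In place of the growth bound we need only an inequality between two norms, which we prove directly. The original constant is recovered in Corollary 1. Section 4 contains some further comments. We do not treat the basic method, the lower bounds or the third-order auxiliary solver of [11].

Several ingredients are known. The method and its estimating functions are Nesterov's. Treating a second-order or tensor step as an inexact proximal step goes back to [9, 12], and half-spaces generated by inexact proximal steps were used by Solodov and Svaiter [13]. Our displaced point is the "similar triangles" point, which serves as an iterate in [2, 5, 6]. Splitting an analysis into a "be the leader" induction and a stability bound is standard in online learning [7]; see [4] for the corresponding averaging of iterates. What we have not seen elsewhere is the reduction of Nesterov's theorem to the inclusion of a ball in a half-space.

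**Notations and generalities.** Let $\mathbb E$ be a finite-dimensional real space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. In [11], the norm is generated by a positive-definite operator $B$. To cover that setting, take $\langle Bx,y\rangle$ as the inner product and identify $\mathbb E$ with its dual. This changes neither the iterates nor the constants.

Throughout the paper, $p\ge2$ is an integer and $f:\mathbb E\to\mathbb R$ is convex and $p$ times differentiable. We assume that $f$ has a minimizer $x^*$ and that, in the operator norm,

$$
\|D^pf(x)-D^pf(y)\|\le L_p\|x-y\|,\qquad x,y\in\mathbb E. \tag{1.1}
$$

Write $\Phi_y(x)=f(y)+\sum_{i=1}^p\frac1{i!}D^if(y)[x-y]^i$ for the Taylor polynomial at $y$. Taylor's formula gives

$$
|f(x)-\Phi_y(x)|\le\tfrac{L_p}{(p+1)!}\|x-y\|^{p+1}, \tag{1.2}
$$

$$
\|\nabla f(x)-\nabla\Phi_y(x)\|\le\tfrac{L_p}{p!}\|x-y\|^{p}. \tag{1.3}
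$$

We also use the notation

$$
d(x)=\tfrac1{p+1}\|x\|^{p+1},\qquad \nabla d(x)=\|x\|^{p-1}x,\qquad \rho=\sqrt{1-\tfrac1{p^2}}.
$$

## 2 Geometry of the tensor step

Fix a positive constant $M\ge L_p$. The model and the step of [11] are

$$
\Omega_y(x)=\Phi_y(x)+\tfrac{pM}{(p+1)!}\|x-y\|^{p+1},\qquad T(y)\in\operatorname{Arg}\min_{x\in\mathbb E}\Omega_y(x). \tag{2.1}
$$

The minimum is attained because the last term dominates at infinity. The model is also convex [11, Theorem 1]. This matters for computing the step, but our proof does not use it.

By (1.2), we have the familiar bound

$$
f(T(y))\le\Omega_y(T(y))\le\Omega_y(x^*)\le f(x^*)+\tfrac{pM+L_p}{(p+1)!}\|y-x^*\|^{p+1}. \tag{2.2}
$$

We need it only for the first step of the method. The other steps are handled by the next statement.

**Lemma 1** *Let $y\in\mathbb E$, $T=T(y)$ and $r=\|y-T\|$. Then*

$$
\|\nabla f(T)\|\le\tfrac{(p+1)M}{p!}\,r^p, \tag{2.3}
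$$

$$
\langle\nabla f(T),z-T\rangle\ge0\quad\text{whenever}\quad\|z-y\|\le\rho r. \tag{2.4}
$$

*Proof* Put $h=y-T$ and $\mu=\frac{M}{(p-1)!}r^{p-1}$. The condition $\nabla\Omega_y(T)=0$ reads $\nabla\Phi_y(T)=\mu h$. Hence, by (1.3) and $L_p\le M$,

$$
\|\nabla f(T)-\mu h\|\le\tfrac{M}{p!}r^p=\tfrac{\mu r}{p}. \tag{2.5}
$$

The triangle inequality gives (2.3), which also settles the case $r=0$.

For $r>0$, write $\nabla f(T)=\mu(h+e)$ and $z-T=h+w$. Then $\|e\|\le r/p$ and $\|w\|=\|z-y\|\le\rho r$. Therefore

$$
2\langle h+e,h+w\rangle=\|h+e+w\|^2+\|h\|^2-\|e\|^2-\|w\|^2\ge\left(1-\tfrac1{p^2}-\rho^2\right)r^2=0. \qquad\square
$$

The second lemma will control the motion of the minimizers of the estimating functions. The inequality and the identity behind it are classical in the theory of the $p$-Laplacian (see [8]).

**Lemma 2** *For all $u,w\in\mathbb E$,*

$$
\|u-w\|^p\le2^{p-1}\|\nabla d(u)-\nabla d(w)\|. \tag{2.6}
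$$

*Proof* With $\alpha=\|u\|^{p-1}$ and $\beta=\|w\|^{p-1}$, we have

$$
\nabla d(u)-\nabla d(w)=\tfrac{\alpha+\beta}2(u-w)+\tfrac{\alpha-\beta}2(u+w).
$$

The inner product of the two summands is $\frac14(\alpha^2-\beta^2)(\|u\|^2-\|w\|^2)\ge0$. So their sum is at least as long as the first summand. Finally, by convexity of $t\mapsto t^{p-1}$ on $[0,\infty)$,

$$
\tfrac{\alpha+\beta}2\ge\left(\tfrac{\|u\|+\|w\|}2\right)^{p-1}\ge\left(\tfrac{\|u-w\|}2\right)^{p-1}. \qquad\square
$$

## 3 Accelerated tensor method

Let $\lambda$ and $C$ be positive parameters, and put

$$
A_k=\lambda^p\left(\tfrac k{p+1}\right)^{p+1},\qquad a_k=A_{k+1}-A_k,\qquad k\ge1. \tag{3.1}
$$

By the mean value theorem, $a_k\le\lambda^p\left(\frac{k+1}{p+1}\right)^p$. Equivalently,

$$
a_k^{p+1}\le\lambda^pA_{k+1}^p. \tag{3.2}
$$

The following scheme is method (3.12) of [11], with $\lambda$ and $C$ left free.

> **Accelerated Tensor Method** (3.3)
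>
> **Initialization.** Given $x_0\in\mathbb E$, set $x_1=T(x_0)$ and $\psi_1(x)=A_1f(x_1)+\frac C{p!}d(x-x_0)$.
>
> **Iteration $k\ge1$.**
>
> 1. Let $v_k$ be the minimizer of $\psi_k$, and set $y_k=(A_kx_k+a_kv_k)/A_{k+1}$.
> 2. Set $x_{k+1}=T(y_k)$ and $\psi_{k+1}=\psi_k+a_k\ell_{k+1}$, where
> $$\ell_{k+1}(x)=f(x_{k+1})+\langle\nabla f(x_{k+1}),x-x_{k+1}\rangle.$$

Each $\psi_k$ is strictly convex and coercive, so $v_k$ is well defined. In [11], the constant term of $\psi_1$ is $f(x_1)$ rather than $A_1f(x_1)$. An additive constant has no effect on the points $v_k$, $y_k$ and $x_k$.

Consider the point obtained from $y_k$ by replacing $v_k$ with $v_{k+1}$:

$$
z_k=\frac{A_kx_k+a_kv_{k+1}}{A_{k+1}}=y_k+\frac{a_k}{A_{k+1}}(v_{k+1}-v_k).
$$

Let us compare $\|z_k-y_k\|$ with the step length $r_k=\|x_{k+1}-y_k\|$. Subtracting the optimality conditions for $v_k$ and $v_{k+1}$, we get

$$
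\nabla d(v_k-x_0)-\nabla d(v_{k+1}-x_0)=\tfrac{p!}C\,a_k\nabla f(x_{k+1}).
$$

Hence

$$
\|z_k-y_k\|^p\overset{(2.6)}{\le}\frac{a_k^{p+1}}{A_{k+1}^p}\cdot\frac{2^{p-1}p!}{C}\,\|\nabla f(x_{k+1})\|\overset{(3.2),\,(2.3)}{\le}\frac{2^{p-1}(p+1)M\lambda^p}{C}\,r_k^p.
$$

Suppose that the parameters satisfy

$$
\frac{2^{p-1}(p+1)M\lambda^p}{C}\le\rho^p. \tag{3.4}
$$

Then $\|z_k-y_k\|\le\rho r_k$, and (2.4) gives

$$
\ell_{k+1}(z_k)\ge f(x_{k+1}),\qquad k\ge1. \tag{3.5}
$$

This is the sign condition from which the rate follows.

**Theorem 1** *Let $p\ge2$, and let $f$ be convex, satisfy (1.1) and have a minimizer $x^*$. Let the positive parameters $M$, $\lambda$, $C$ satisfy $M\ge L_p$ and (3.4). Then, for all $k\ge1$, method (3.3) ensures*

$$
f(x_k)-f(x^*)\le\frac{A_1(pM+L_p)+C}{(p+1)!\,A_k}\,\|x_0-x^*\|^{p+1}. \tag{3.6}
$$

*Proof* We claim that $\psi_k(v_k)\ge A_kf(x_k)$. For $k=1$ this is an equality. If it holds for some $k$, then minimality of $v_k$ and convexity of $f$ give $\psi_k(v_{k+1})\ge A_kf(x_k)\ge A_k\ell_{k+1}(x_k)$. Since $\ell_{k+1}$ is affine,

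$$
\psi_{k+1}(v_{k+1})\ge A_k\ell_{k+1}(x_k)+a_k\ell_{k+1}(v_{k+1})=A_{k+1}\ell_{k+1}(z_k)\overset{(3.5)}{\ge}A_{k+1}f(x_{k+1}).
$$

This proves the claim. As $\ell_i(x^*)\le f(x^*)$ for all $i\ge2$, we conclude that

$$
A_kf(x_k)\le\psi_k(x^*)\le A_1f(x_1)+(A_k-A_1)f(x^*)+\tfrac C{(p+1)!}\|x_0-x^*\|^{p+1}.
$$

Bounding $f(x_1)$ by (2.2), we obtain (3.6). $\square$

The parameters of [11] are a particular case.

**Corollary 1** (Nesterov [11, Theorem 3]) *Let $p$ and $f$ be as in Theorem 1, let $M>L_p$, and choose*

$$
\lambda=\sqrt{\tfrac{(p-1)(M^2-L_p^2)}{4(p+1)M^2}},\qquad C=\tfrac p2\sqrt{\tfrac{p+1}{p-1}(M^2-L_p^2)}.
$$

*Then, for all $k\ge1$, method (3.3) ensures*

$$
f(x_k)-f(x^*)\le\frac{pM+L_p+C}{(p+1)!}\left[\frac{4(p+1)M^2}{(p-1)(M^2-L_p^2)}\right]^{\frac p2}\left(\frac{p+1}k\right)^{p+1}\|x_0-x^*\|^{p+1}. \tag{3.7}
$$

*Proof* Here $C=\frac{p(p+1)}{p-1}M\lambda$, so the left-hand side of (3.4) equals $(2\lambda)^{p-1}\cdot\frac{p-1}p$. Each of these $p$ factors is at most $\rho$, because

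$$
(2\lambda)^2\le\tfrac{p-1}{p+1}\le\tfrac{(p-1)(p+1)}{p^2}=\rho^2,\qquad\left(\tfrac{p-1}p\right)^2\le\rho^2.
$$

Thus (3.4) holds. Since $A_1\le\lambda^p\le1$, inequality (3.7) follows from (3.6) and (3.1). $\square$

## 4 Discussion

The induction in Theorem 1 uses no smoothness beyond differentiability, and no growth of $\psi_k$ around its minimizer. If we could solve the implicit equation $x_{k+1}=z_k$, then (3.5) would hold with equality for any increasing sequence $A_k>0$. The tensor step is an explicit substitute for this equation. It works as long as $z_k$ stays in the ball of Lemma 1. To keep it there we bound the ratio $a_k^{p+1}/A_{k+1}^p$, and this is the origin of the exponent $p+1$.

The proof also recovers two features known for the proximal variants of the method [1, 12].

First, the blow-up of (3.7) as $M\downarrow L_p>0$ is caused only by the choice of parameters. Take any positive $M\ge L_p$, and choose $\lambda$ and $C$ with equality in (3.4). By Bernoulli's inequality, $\rho^p\ge1-\frac1{2p}\ge\frac34$. Hence

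$$
\frac{A_1(pM+L_p)+C}{\lambda^p}\le(p+1)M\left(1+\tfrac43\,2^{p-1}\right)\le2^p(p+1)M,
$$

and (3.6) yields

$$
f(x_k)-f(x^*)\le\frac{2^pM}{p!}\left(\frac{p+1}k\right)^{p+1}\|x_0-x^*\|^{p+1},\qquad k\ge1.
$$

Second, Lemma 1 uses the definition of $T$ only through (2.5). For any point $T$ we have $\nabla f(T)-\mu h=\nabla f(T)-\nabla\Phi_y(T)+\nabla\Omega_y(T)$. Therefore (3.6) and (3.7) remain valid if $x_1$ is computed exactly and each later iterate satisfies only

$$
\|\nabla\Omega_{y_k}(x_{k+1})\|\le\tfrac{M-L_p}{p!}\,\|x_{k+1}-y_k\|^p.
$$

## References

1. Ahookhosh, M., Nesterov, Yu.: High-order methods beyond the classical complexity bounds: inexact high-order proximal-point methods. Math. Program. **208**, 365–407 (2024). Statements are numbered as in arXiv:2107.05958
2. Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**(3), 697–725 (2006)
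3. Baes, M.: Estimate sequence methods: extensions and approximations. Optim. Online (2009)
4. Cutkosky, A.: Anytime online-to-batch conversions, optimism, and acceleration (2019). arXiv:1903.00974
5. Doikov, N.: Primal acceleration of Newton's method (2026). arXiv:2608.21359
6. Doikov, N., Nesterov, Yu.: Contracting proximal methods for smooth convex optimization. SIAM J. Optim. **30**(4), 3146–3169 (2020)
7. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. **71**(3), 291–307 (2005)
8. Lindqvist, P.: Notes on the Stationary $p$-Laplace Equation. Springer, Cham (2019)
9. Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**(2), 1092–1125 (2013)
10. Nesterov, Yu.: Accelerating the cubic regularization of Newton's method on convex problems. Math. Program. **112**(1), 159–181 (2008)
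11. Nesterov, Yu.: Implementable tensor methods in unconstrained convex optimization. Math. Program. **186**, 157–183 (2021)
12. Nesterov, Yu.: Inexact accelerated high-order proximal-point methods. Math. Program. **197**, 1–26 (2023)
13. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**(1), 59–70 (1999)
14. Wibisono, A., Wilson, A.C., Jordan, M.I.: A variational perspective on accelerated methods in optimization. Proc. Natl. Acad. Sci. USA **113**(47), E7351–E7358 (2016)
15. Wilson, A.C., Mackey, L., Wibisono, A.: Accelerating rescaled gradient descent: fast optimization of smooth functions (2019). arXiv:1902.08825
16. Wilson, A.C., Recht, B., Jordan, M.I.: A Lyapunov analysis of momentum methods in optimization (2016). arXiv:1611.02635
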